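# Scheduled Two-Step Inertia Attains Order $\kappa^{4/3}$ on Affine Monotone Equations, the Optimum for Nonnegative Inertia With Bounded Trial Steps

Claude

*Autonomous unpublished manuscript*

**Keywords:** monotone equations | hyperplane projection method | two-step inertia | linear convergence rate | complexity lower bound

## ABSTRACT

Liu, Li, Shao, and Zhang equipped the hyperplane projection method with two inertial terms, whose coefficients lie in $[0,\phi]$ and $[0,\psi]$ with $\phi,\psi<1$. We determine how much such terms can accelerate the method on affine monotone equations with Lipschitz constant $L$ and condition number $\kappa$, when trial step-lengths are $O(1/L)$. If $\phi+\psi<1$, the best complexity is of order $\kappa^2\log(1/\varepsilon)$, as without inertia. If $\phi+\psi>1$, a periodic schedule of inertial and relaxation parameters attains $O(\kappa^{4/3}\log(1/\varepsilon))$. The schedule depends on $\kappa$ and includes very small relaxation parameters. We prove a matching dimension-free lower bound for nonnegative inertia of any size and memory length, however it is chosen. This bound requires search directions that combine past residuals with $\ell_1$-bounded coefficients. The case $\phi+\psi=1$ remains open.

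**MSC2020 Classification:** 65H10, 65K15, 90C60

## 1 | Introduction

We consider the system

$$F(u)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is, $[F(u)-F(v)]^\top(u-v)\ge0$ for all $u,v$. Its solution set is denoted by $\mathrm{Sol}$.

Derivative-free projection methods for (1) rest on the separating hyperplane of Solodov and Svaiter [2], and many add the inertial step of Polyak [3]. Song and Liu [4] and Ibrahim and Al-Homidan [5] built the inertial point from three successive iterates. Liu et al. [1] combined this device with a restarted conjugate gradient (CG)-type direction and a new line search. They proved global convergence and, for locally Lipschitz mappings, a best-iterate residual rate $O(k^{-1/4})$. They left linear convergence for future work. Their analysis treats inertia as a summable perturbation, so it does not show whether inertia can improve a rate.

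We study this question for affine mappings whose nonzero singular values lie in $[L/\kappa,L]$. The extragradient method [6] gains a factor $\varepsilon$ on this class in $O(\kappa^2\log(1/\varepsilon))$ iterations [7, 8]. Azizian et al. [8] showed that this is tight for stationary one-step methods of extragradient type. For general first-order methods, the optimal order is $\kappa\log(1/\varepsilon)$ [9]. It is attained, for example, by restarting the anchored method of Lee and Kim [10], which takes back part of its earlier steps.

Positive inertia has appeared ill-suited to such problems. Poon and Liang [11] explained its failure on spiral trajectories. Gidel et al. [12] and Shugart et al. [13] used negative momentum instead. Golowich et al. [14] ruled out acceleration of the sublinear rate for stationary methods with finite memory. We know of no earlier bound below $\kappa^2$ for nonnegative inertia with short trial steps on this class, and of no lower bound above $\kappa$ that allows arbitrary time-varying inertia.

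The framework of [1] has an unusual feature. It bounds the two inertial coefficients separately by $\phi<1$ and $\psi<1$, so their sum may exceed one. We allow any selection of coefficients in these ranges and show that this feature decides the complexity. Our contributions are as follows.

### 1.1 | Acceleration Above the Threshold

For $\phi+\psi>1$, we construct a periodic schedule that needs $O(\kappa^{4/3}\log(1/\varepsilon))$ iterations on every problem in the class (Theorem 1). It uses the line search and projection step of [1], with a $\kappa$-dependent choice of inertial and relaxation parameters. The same linear rate holds locally at regular solutions of smooth nonlinear equations.

### 1.2 | No Acceleration Below the Threshold

For $\phi+\psi<1$ and trial step-lengths $O(1/L)$, the order $\kappa^2\log(1/\varepsilon)$ cannot be improved (Theorem 2). This covers all conjugate parameters, restart vectors, and inertial control sequences allowed in [1].

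### 1.3 | Optimality of the Exponent 4/3

No nonnegative inertia, of any size or memory length, improves on $\kappa^{4/3}\log(1/\varepsilon)$ in all dimensions (Theorem 3). Here the trial steps must satisfy the $\ell_1$ condition (T2) below. The coefficients may be chosen with full knowledge of the problem.

Section 2 describes the framework. Section 3 constructs and analyzes the schedule. Section 4 proves the lower bounds, and Section 5 concludes.

## 2 | Motivation and Algorithmic Framework

**Assumption 1.** The mapping $F(u)=Au-b$ is monotone, $\|A\|\le L$, $\mathrm{Sol}\ne\emptyset$, and $\|F(u)\|\ge(L/\kappa)\operatorname{dist}(u,\mathrm{Sol})$ for all $u$, where $\kappa\ge1$.

On a rotation, a recent displacement is nearly tangential, and repeating it does not bring the iterate inward. A sufficiently old displacement can point inward. That delay can damp oscillations is known in control theory [15]. Our task is to damp all frequencies in $[L/\kappa,L]$ at once, using only the last two displacements.

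---

**ALGORITHM 1** | Projection framework with nonnegative inertia.

**Step 0.** Given $u_0$, put $u_{-2}=u_{-1}=u_0$ and $k=0$.

**Step 1.** Choose $\alpha_{kj}\ge0$ and set $\eta_k=u_k+\sum_{j=1}^k\alpha_{kj}(u_j-u_{j-1})$. Stop if $F(\eta_k)=0$.

**Step 2.** Choose a direction $d_k$ and a step-length $t_k$, and set $z_k=\eta_k+t_kd_k$. Stop if $F(z_k)=0$. Otherwise, it is required that $F(z_k)^\top(\eta_k-z_k)>0$.

**Step 3.** Choose $\gamma_k\in(0,2)$ and set
$$u_{k+1}=\eta_k-\gamma_k\xi_kF(z_k),\qquad \xi_k=\frac{F(z_k)^\top(\eta_k-z_k)}{\|F(z_k)\|^2}.$$
Increase $k$ by one and return to Step 1.

---

The *two-step case*, with bounds $\phi,\psi\in[0,1)$, is

$$\eta_k=u_k+\phi_k(u_k-u_{k-1})+\psi_k(u_{k-1}-u_{k-2}),\qquad 0\le\phi_k\le\phi,\quad 0\le\psi_k\le\psi. \tag{2}$$

The line search of [1] takes the largest $t_k\in\{\varsigma,\varsigma\rho,\varsigma\rho^2,\dots\}$ for which

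$$-F(z_k)^\top d_k\ge\sigma t_k\frac{\|F(z_k)\|}{\mu_1+\|F(z_k)\|}\cdot\frac{\|d_k\|^2}{\mu_2+\|d_k\|^2}. \tag{3}$$

Our lower bounds allow any line search. Each uses one of the following conditions, with a fixed $B\ge1$:

- **(T1)** $\|z_k-\eta_k\|\le(B/L)\|F(\eta_k)\|$ for all $k$.
- **(T2)** $\eta_k-z_k=\sum_{j\le k}e_{kj}F(\eta_j)$ with $\sum_j|e_{kj}|\le B/L$, for all $k$.

*Remark 1.* With equal starting points, the method of [1] is an instance of (2). In the notation of that paper, its Lemma 1 gives (T1) with $B=\max\{1,\varsigma c_2L\}$ for every $\beta_k$ and $p_k$. Its experiments have $\phi+\psi\le0.03$.

Condition (T2) holds for spectral directions $d_k=-\theta_kF(\eta_k)$ with $|t_k\theta_k|\le B/L$. It also holds for the composite direction of [1] if $p_k\in\{0,F(\eta_k)\}$ and $|\beta_k|\le\bar\beta<1$ at non-restart steps. Indeed, those steps have $|\theta_k|\le c+1$, so by induction the coefficients of $d_k$ have $\ell_1$ norm at most $(c+2)/(1-\bar\beta)$.

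**Lemma 1.** *Let $\varsigma=1/(4L)$, $\sigma\varsigma\le3\mu_2/4$, and $d_k=-F(\eta_k)\ne0$.*

*(i) If $F$ is $L$-Lipschitz on the segment $[\eta_k,\eta_k+\varsigma d_k]$, then (3) accepts $t_k=\varsigma$, and $\varsigma/\xi_k\in[3/4,3/2]$.*

*(ii) Under Assumption 1, put $Q=I-\varsigma A+\varsigma^2A^2$. For $\vartheta\in(0,1]$ and $u^*\in\mathrm{Sol}$, the choice $\gamma_k=\vartheta\varsigma/\xi_k$ gives*
$$u_{k+1}-u^*=[I+\vartheta(Q-I)](\eta_k-u^*).$$
*The subspace $(\ker A)^\perp$ is invariant under $Q$, and on it*
$$\|Q-\tfrac14I\|\le\tfrac34,\qquad\|(Q-I)^{-1}\|\le\tfrac{16}3\kappa. \tag{4}$$

*Proof.* (i) Put $g=F(\eta_k)$ and $y=F(\eta_k-\varsigma g)$. Then $\|y-g\|\le\|g\|/4\le\|y\|/3$. Hence $y^\top g\ge\frac34\|g\|^2$, which implies (3), and $\xi_k/\varsigma=y^\top g/\|y\|^2\in[2/3,4/3]$.

(ii) The update formula follows by substitution. Monotonicity gives $\ker A=\ker A^\top$, which proves the invariance. For $e\in(\ker A)^\perp$, put $g=Ae$ and $y=A(e-\varsigma g)$, so that $Qe=e-\varsigma y$. Monotonicity and the estimate in (i) give $y^\top e\ge\varsigma y^\top g\ge\frac23\varsigma\|y\|^2$. Therefore

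$$\|Qe\|^2\le\|e\|^2-\tfrac13\|e-Qe\|^2,\qquad \|e-Qe\|\ge\tfrac34\varsigma\|g\|\ge\frac{3}{16\kappa}\|e\|. \tag{5}$$

These two inequalities are equivalent to those in (4). □

In particular, without inertia and with $\vartheta=1$, each step multiplies the squared distance to $\mathrm{Sol}$ by at most $1-3/(256\kappa^2)$.

## 3 | Theoretical Convergence

### 3.1 | A Damping Polynomial

Let $\ell$ be the least multiple of $24$ with $\ell\ge48$ and $\ell^3\ge800\kappa$. Put

$$T=\ell^3,\qquad D=\ell^2/24,\qquad M=D+T.$$

Let $\Gamma(\tau)=\tau(1+5\tau)(1-\tau)^3$ on $[0,1]$, and $\Gamma=0$ elsewhere. Define

$$f_j=\Gamma(1/T)\quad(1\le j\le D+1),\qquad f_{D+1+i}=\Gamma(i/T)\quad(1\le i\le T-1).$$

These weights are positive, $f_1\le2/T$, and $f_{j+1}\le3f_j$. Finally, set

$$P(q)=q^{M+1}+(q-1)\sum_{j=1}^Mf_jq^{M+1-j},\qquad \Omega=\Big\{q\in\mathbb C:|q-\tfrac14|\le\tfrac34,\ |q-1|\ge\tfrac3{16\kappa}\Big\}.$$

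**Lemma 2.** *We have $|P(q)|\le1-1/(30\ell)$ on $\Omega$.*

*Proof.* Fix $q\in\Omega$ and put $s=T(q-1)$. Then $|s|\ge150$ and $\operatorname{Re}s\le0$. The first inequality defining $\Omega$ can be written as $|q|^2\le1-|q-1|^2/3$, or as $|q|^2\le(1+\operatorname{Re}q)/2$. Consequently,

$$|q|^T\le\min\{e^{-|s|^2/(6T)},\ e^{\operatorname{Re}s/4}\}. \tag{6}$$

Write $\Gamma(\tau)=\tau_++2\tau_+^2+\Psi(\tau)$. The function $\Psi$ is $C^2$, and $\Psi'''$ equals $-72+336\tau-300\tau^2$ on $(0,1)$ and vanishes outside $[0,1]$. Thus $\Psi'''$ has total variation below $300$.

Let $\nabla$ denote the backward difference in the integer variable $i$. The number $T^3\nabla^3\Psi(i/T)$ is an average of $\Psi'''((i-t)/T)$ against a fixed probability density in $t$. Hence $\sum_i|\nabla^4\Psi(i/T)|\le300/T^3$, and only $1\le i\le T+3$ contribute. Moreover, $\nabla^2(i_+)$ is the indicator of $\{1\}$, and $\nabla^3(i_+^2)$ is the indicator of $\{1,2\}$. Summation by parts gives

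$$(q-1)^4\sum_i\Gamma(i/T)q^{T-i}=\sum_i\nabla^4\Gamma(i/T)\,q^{T+4-i},$$

and therefore

$$(q-1)\sum_i\Gamma(i/T)q^{T-i}=q^{T+1}\Big(\frac1s+\frac{2(q+1)}{s^2}\Big)+\frac R{s^3},\qquad|R|\le300.$$

The first $D+1$ weights contribute $f_1(q^{M+1}-q^T)$ to $P$, and $2(q+1)=4+2s/T$. We obtain

$$|P(q)|\le|q|^T\Big|q^D+\frac1s+\frac4{s^2}\Big|+\frac{300}{|s|^3}+\frac6T. \tag{7}$$

We distinguish three cases.

(a) If $\operatorname{Re}s\le-1$, then (6) and (7) give $|P(q)|\le0.8$.

(b) If $|s|\ge3\ell$, they give
$$|P(q)|\le e^{-3/(2\ell)}\Big(1+\frac1{2\ell}\Big)+\frac{18}{\ell^3}\le1-\frac1{30\ell}.$$

(c) Suppose that $-1\le\operatorname{Re}s\le0$ and $|s|\le3\ell$. Put $\lambda=D/T=1/(24\ell)$, so that $\lambda|s|\le1/8$. Taylor's formula in the unit disk gives
$$|q^D-1|\le\lambda|s|,\qquad|q^D-1-\lambda s|\le\lambda^2|s|^2/2.$$
Since $\operatorname{Re}s\le0$ and $\operatorname{Re}(s^2)\le-0.99|s|^2$, it follows that
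$$\operatorname{Re}(q^D/\bar s)\le-0.9\lambda,\qquad\operatorname{Re}(q^D/\bar s^2)\le-0.8/|s|^2.$$
Also $|1/s+4/s^2|^2\le2/|s|^2$. Expanding the square yields
$$\Big|q^D+\frac1s+\frac4{s^2}\Big|^2\le1-1.8\lambda-\frac4{|s|^2}.$$
Because $300/|s|^3\le2/|s|^2$ and $\ell\ge48$, inequality (7) gives $|P(q)|\le1-0.9\lambda+6/T\le1-1/(30\ell)$. □

### 3.2 | Realization by Two-Step Inertia

Let $\phi,\psi\in[0,1)$ with $\phi+\psi>1$. The sequence
$$b_1=1,\qquad b_2=\phi,\qquad b_{i+1}=\phi b_i+\psi b_{i-1}$$
tends to infinity. Fix $r$ with $b_r\ge3/\min\{\phi,\psi\}$, and put $\bar b=b_1+\dots+b_r$.

---

**ALGORITHM 2** | Periodic two-step schedule.

Use Algorithm 1 with (2), the line search (3), and the direction and parameters of Lemma 1. Fix $\vartheta\in(0,1]$. A *full step* has $\phi_k=\psi_k=0$ and $\gamma_k=\varsigma/\xi_k$. A *light step* has $\gamma_k=\vartheta\varsigma/\xi_k$.

Each period consists of one full step followed by cycles $j=1,\dots,M$. Cycle $j$ consists of:

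1. A light step with $(\phi_k,\psi_k)=(f_1/\bar b,\,0)$ if $j=1$, and $(\phi_k,\psi_k)=(0,\,f_j/(b_rf_{j-1}))$ otherwise.
2. A light step with $(\phi_k,\psi_k)=(\phi,0)$.
3. $r-2$ light steps with $(\phi_k,\psi_k)=(\phi,\psi)$.
4. A full step.

---

The choice of $r$ ensures that all coefficients respect the bounds in (2).

We use the following theorem of Badea, Beckermann, and Crouzeix [16]. If two closed disks of the Riemann sphere are spectral sets for a Hilbert space operator, then their intersection is a $(2+2/\sqrt3)$-spectral set. By (4) and von Neumann's inequality, this applies to the two disks defining $\Omega$. Thus, on $(\ker A)^\perp$,

$$\|p(Q)\|\le4\max_\Omega|p|\quad\text{for every polynomial }p. \tag{8}$$

**Theorem 1.** (*Accelerated rate*) *Let $\phi,\psi\in[0,1)$ with $\phi+\psi>1$. There are $c,C>0$, depending only on $\phi$ and $\psi$, with the following property. For each $\kappa\ge1$ and all sufficiently small $\vartheta>0$, depending only on $\kappa,\phi,\psi$, Algorithm 2 satisfies*
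$$\|u_k-u^*\|\le C\exp(-ck/\kappa^{4/3})\,\|u_0-u^*\|$$
*on every problem obeying Assumption 1. Here $u^*$ is the projection of $u_0$ onto $\mathrm{Sol}$.*

*Proof.* Let $e\in(\ker A)^\perp$ be the error at the start of a period. No step of the period uses a displacement from an earlier period. By Lemma 1, every error within the period is therefore a polynomial in $Q$ applied to $e$. The coefficients of these polynomials depend continuously on $\vartheta$ and do not depend on $A$.

First set $\vartheta=0$ in these polynomials. The opening full step has displacement $g=(Q-I)e$. We claim that the $i$th light step of cycle $j$ has displacement $b_if_jg/\bar b$.

For $i=j=1$, this is immediate. At the start of cycle $j>1$, the older of the two stored displacements is $b_rf_{j-1}g/\bar b$, and item 1 rescales it to $f_jg/\bar b$. Items 2 and 3 reproduce the recursion for $b_i$. This proves the claim.

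Thus cycle $j$ adds $f_jg$ to the error and then applies $Q$. The whole period maps $e$ to $P(Q)e$. The intermediate polynomials have the form
$$q^{j+1}+(q-1)\sum_{i\le j}f_iq^{j+1-i}+\theta f_{j+1}(q-1),\qquad0\le\theta\le1.$$
Since $\Gamma$ has bounded variation, their coefficient vectors have $\ell_1$ norm at most an absolute constant $C_0$.

For small $\vartheta>0$, these norms are at most $C_0+1$, and by Lemma 2 the period polynomial $P_\vartheta$ satisfies $\max_\Omega|P_\vartheta|\le1-1/(40\ell)$. Apply (8) to $P_\vartheta^m$ and use $\|Q\|\le1$. Every error in the period that follows $m$ complete periods then has norm at most
$$4(C_0+1)\Big(1-\frac1{40\ell}\Big)^m\|u_0-u^*\|.$$
A period has $1+(r+1)M=O(r\ell^3)$ steps, and $\ell=O(\kappa^{1/3})$. The estimate follows. □

**Corollary 1.** *Let $F$ be monotone and $C^1$ near a zero $u^*$, with $\|F'(u^*)\|<L$ and $\|F'(u^*)^{-1}\|\le\kappa/L$. With the parameters of Theorem 1 and $u_0$ sufficiently close to $u^*$, Algorithm 2 either stops at $u^*$ or satisfies*
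$$\limsup_k\|u_k-u^*\|^{1/k}\le\exp(-c\kappa^{-4/3}).$$

*Proof.* Lemma 1(i) applies near $u^*$, so all iterates of a period are $C^1$ functions of its starting point. The period map fixes $u^*$ and has derivative $P_\vartheta(Q)$, with $A=F'(u^*)$. By (8), its spectral radius is at most $1-1/(40\ell)$. Ostrowski's theorem [17, Section 10.1] completes the proof. □

*Remark 2.* Our schedule replaces the truncation rule (8) of [1]. In Theorem 1 the inertial displacements are nevertheless summable, which is the property that rule enforces. The light steps serve only to carry $g$ through a memory of length two. With longer memory, one can add $f_jg$ directly in Step 1. The same rate then holds with all $\gamma_k\in[3/4,3/2]$.

## 4 | Lower Bounds on the Convergence Rate

Rescaling $F$ and the step-lengths, we assume $L=1$ in the proofs.

### 4.1 | The Range $\phi+\psi<1$

**Theorem 2.** *Let $\phi+\psi<1$. There are $C$ and $\kappa_0$, depending only on $B$ and $\phi+\psi$, such that the following holds for $\kappa\ge\kappa_0$. On the planar rotation with $\|A\|=L/\kappa$ and $b=0$, every run of Algorithm 1 satisfying (2) and (T1) obeys*
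$$\|u_k\|\ge\exp(-Ck/\kappa^2)\|u_0\|.$$

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and write $F(u)=-\mathrm i\omega u$ with $\omega=1/\kappa$. Assume $u_0\ne0$. Put $\theta=\phi+\psi$, $K=8B/(1-\theta)$, and $a_j=(u_j-u_{j-1})/u_{j-1}$. We prove by induction that
$$|a_j|\le K\omega,\qquad\operatorname{Re}a_j\ge-K'\omega^2,$$
where $K'$ is specified below. This holds for $a_{-1}=a_0=0$.

The constants in the following $O$-terms depend only on $B$ and $K$. By (T1), $|z_k/\eta_k-1|\le B\omega$. For $B\omega\le1/2$, it follows that $\tau_k:=\gamma_k\xi_k\in[0,4B]$ and
$$u_{k+1}=\eta_k\big(1+\mathrm i\omega\tau_k+O(\omega^2)\big).$$
The induction hypothesis gives
$$\frac{\eta_k}{u_k}=1+\frac{\phi_ka_k}{1+a_k}+\frac{\psi_ka_{k-1}}{(1+a_{k-1})(1+a_k)}=1+\phi_ka_k+\psi_ka_{k-1}+O(\omega^2).$$
Hence $a_{k+1}=\phi_ka_k+\psi_ka_{k-1}+\mathrm i\omega\tau_k+R_k$, with $|R_k|\le C_0\omega^2$. Taking $K'=C_0/(1-\theta)$ and $C_0\omega\le4B$ closes the induction. Thus $|u_{k+1}|\ge(1-K'\omega^2)|u_k|$. □

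### 4.2 | Polynomials Generated by Nonnegative Inertia

In Algorithm 1, induction shows that $u_{k+1}-u_k$ is a nonnegative combination of $-F(z_0),\dots,-F(z_k)$. The same is then true of $\eta_{k+1}-\eta_k$. This gives an $H$-matrix representation, as in [18], with nonnegative entries.

Given $H_{kj}\ge0$ and real $e_{kj}$ with $\sum_j|e_{kj}|\le B$, define polynomials by $U_0=1$ and

$$V_k=U_k+x\sum_{j\le k}e_{kj}U_j,\qquad U_{k+1}=U_k+x\sum_{j\le k}H_{kj}V_j. \tag{9}$$

We call $p=V_N$ *admissible of order $N$*. It satisfies $p(0)=1$ and $\deg p\le2N+1$.

For $F(u)=Au$, freeze the scalars used in a run satisfying (T2). Then $z_N=p(-A)u_0$ for an admissible $p$. The same holds for $\eta_N$, by taking $e_{Nj}=0$, and for $u_N$, by also omitting the last inertial term.

We compare (9) with
$$Z_0=1,\qquad Z_{k+1}=Z_k+x\sum_{j\le k}H_{kj}Z_j.$$
For $x>0$, put
$$\chi(x)=\log Z_N(x),\qquad a(x)=\chi(x)/x,\qquad S(x)=\chi(x)-x\chi'(x)=-x^2a'(x).$$

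For a fixed $r>0$, we also write
$$\chi_k=\log Z_k(r),\qquad\Delta_k=\chi_{k+1}-\chi_k,\qquad\pi_{kj}=\frac{rH_{kj}Z_j(r)}{Z_{k+1}(r)},\qquad\pi_k=\sum_j\pi_{kj}=1-e^{-\Delta_k}.$$
With $[t]=\min\{t,1\}$, set $\lambda_k=\sum_j\pi_{kj}[\chi_{k+1}-\chi_j]$.

**Lemma 3.** *We have $\sum_{k<N}\lambda_k\le4S(r)$. In particular, $S\ge0$ and $a$ is nonincreasing.*

The last assertion is a version of a known monotonicity property of decreasing events; compare [19, Theorem 2.38].

*Proof.* Put $m_k=rZ_k'(r)/Z_k(r)$ and $M_k=\max_{j\le k}m_j$. Differentiation gives
$$m_{k+1}=(1-\pi_k)m_k+\sum_j\pi_{kj}(1+m_j)\le M_k+\pi_k-\sum_j\pi_{kj}[M_k-M_j].$$
The last expression is at least $M_k$, so it also bounds $M_{k+1}$. Thus $s_k=\chi_k-M_k$ satisfies $s_0=0$, $s_N\le S(r)$, and

$$\Delta_k\ge s_{k+1}-s_k\ge(\Delta_k-\pi_k)+\sum_j\pi_{kj}[M_k-M_j]\ge0. \tag{10}$$

Let $s(t)$ interpolate the points $(\chi_k,s_k)$ linearly, with $s(t)=0$ for $t\le0$. Both $s(t)$ and $t-s(t)$ are nondecreasing. Adding their increments over the interval of length $[\chi_k-\chi_j]$ ending at $\chi_k$ gives
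$$[\chi_k-\chi_j]\le[M_k-M_j]+s(\chi_k)-s(\chi_k-1).$$
Since $\pi_k\le[\Delta_k]$, the sum of $\pi_k$ over those $k$ with $\chi_k$ in a unit interval is at most $2$. Hence
$$\sum_k\pi_k\big(s(\chi_k)-s(\chi_k-1)\big)\le2s_N.$$
Finally, $[\chi_{k+1}-\chi_j]\le\Delta_k+[\chi_k-\chi_j]$, and $\tanh(\Delta_k/2)\le\Delta_k/2$ gives $\pi_k\Delta_k\le2(\Delta_k-\pi_k)$. Combining these estimates with (10) yields $\sum_k\lambda_k\le4s_N$. □

**Lemma 4.** *Let $p$ be admissible of order $N$, and put $X=1/(2B)$.*

*(i) For $0<x\le X$, we have $p(x)>0$ and $|\log p(x)-\chi(x)|\le Bx(\chi(x)+2)$.*

*(ii) For $x\in\mathbb C$, we have $\log|p(x)|\le\chi(|x|)+(N+1)B|x|$.*

*(iii) For $0<r\le X/4$ and $|x-4r|\le3r$, with an absolute constant $C$,*
$$\log|p(x)|\le a(r)\operatorname{Re}x+CS(r)+CBr(\chi(r)+1).$$

*Proof.* (i) By induction, $U_k(x)$ is positive and nondecreasing in $k$, with $|V_k-U_k|\le BxU_k$. A second induction gives
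$$Z_k((1-Bx)x)\le U_k(x)\le Z_k((1+Bx)x).$$
The assertion follows because $a$ is nonincreasing.

(ii) The same induction in absolute values gives $|p(x)|\le(1+B|x|)Z_N((1+B|x|)|x|)$. Now use that $Z_N$ has nonnegative coefficients and degree at most $N$.

(iii) Write $x=r\zeta$, so that $\operatorname{Re}\zeta\ge1$ and $|\zeta|\le7$. Put
$$y_k=U_k(x)e^{-\zeta\chi_k},\qquad v_k=V_k(x)e^{-\zeta\chi_k},\qquad Y_k=\max_{j\le k}|y_j|.$$
By (9), $|v_k-y_k|\le7BrY_k\le Y_k$, and

$$y_{k+1}=e^{-\zeta\Delta_k}y_k+\zeta\sum_j\pi_{kj}e^{-(\zeta-1)(\chi_{k+1}-\chi_j)}v_j. \tag{11}$$

For $t\ge0$, both $e^{-\zeta t}$ and $e^{-(\zeta-1)t}$ have modulus at most $1$ and differ from $1$ by at most $8[t]$. Thus (11) gives $|y_{k+1}-y_k|\le C[\Delta_k]Y_k$. Summing this bound, or using $|y_k-y_j|\le2Y_k$, we get $|y_k-y_j|\le C[\chi_k-\chi_j]Y_k$ for $j\le k$. Consequently,
$$\big|e^{-(\zeta-1)(\chi_{k+1}-\chi_j)}v_j-y_k\big|\le C\big([\chi_{k+1}-\chi_j]+Br\big)Y_k.$$
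Moreover,
$$|e^{-\zeta\Delta_k}+\zeta\pi_k-1|=\Big|\zeta\int_0^{\Delta_k}e^{-t}(1-e^{-(\zeta-1)t})\,dt\Big|\le56\pi_k[\Delta_k]\le56\lambda_k.$$
Substituting both estimates in (11) gives $Y_{k+1}\le(1+C\lambda_k+CBr\Delta_k)Y_k$. By Lemma 3,
$$\log Y_N\le CS(r)+CBr\chi(r).$$
Since $|p(x)|\le(1+7Br)Y_Ne^{a(r)\operatorname{Re}x}$, the proof is complete. □

### 4.3 | An Integral Inequality

We next bound a weighted average of $\log|p|$ on the imaginary axis from below. The idea is that of Bode's sensitivity integral [20]: damping at some frequencies forces amplification at others. The test function is a variant of the one in Carleman's formula.

For $0<\delta\le1/10$ and $\nu=2+\delta$, define
$$d\mu(\omega)=\frac\nu2(1+|\omega|)^{-\nu-1}d\omega\quad(\omega\in\mathbb R),\qquad w(t)=\nu\operatorname{Im}(1-\mathrm it)^{-\nu-1}\quad(t>0).$$
Let $\Phi(x+\mathrm iy)=\operatorname{Im}(1+|y|-\mathrm ix)^{-\nu}$ for $x>0$, and $\Phi=0$ for $x\le0$.

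**Lemma 5.** *(i) Both $\mu$ and $w(t)\,dt$ have total mass one. For all $z\in\mathbb C$,*
$$\int\log|\mathrm i\omega-z|\,d\mu(\omega)=\int_0^\infty\log|t-z|\,w(t)\,dt+\pi\Phi(z).$$

*(ii) We have $|w(t)|\le3\min\{1,t^{-\nu-1}\}$, and $w(t)<0$ for $t\ge2$. The function $W(t)=\int_0^tsw(s)\,ds$ is nonnegative, and $W(t)\ge t^{1-\nu}/4$ for $t\ge1$.*

*(iii) If $1+|y|\le\delta x$, then $\Phi(x+\mathrm iy)\ge-2\delta x^{-\nu}$. Elsewhere, $\Phi\ge0$.*

*Proof.* (i) The masses are computed directly, using $w=-\frac d{dt}\operatorname{Re}(1-\mathrm it)^{-\nu}$. The function $\Phi$ is continuous, and it is harmonic off the imaginary axis and the positive real axis. Its normal derivative jumps by $\nu(1+|y|)^{-\nu-1}$ across the former and by $-2w(x)$ across the latter.

Hence $\pi\Phi$ has the same distributional Laplacian as the difference of the two integrals. Both functions vanish at infinity, since the masses agree and the densities decay faster than the inverse cube. Liouville's theorem proves the identity.

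(ii) With $t=\tan\theta$, we have $w=\nu\cos^{\nu+1}\theta\,\sin((\nu+1)\theta)$. This gives the bound on $|w|$ and shows that $w$ changes sign once, at $\theta=\pi/(\nu+1)<\pi/3$. Integration by parts gives
$$W=\cos^{\nu-1}\theta\Big(\frac{\sin((\nu-1)\theta)}{\nu-1}-\sin\theta\cos(\nu\theta)\Big).$$
Thus $W(0)=W(\infty)=0$, and so $W\ge0$. For $t\ge1$, use $\cos(\nu\theta)\le0$, $\sin((\nu-1)\theta)\ge1/\sqrt2$, and $\cos\theta\ge1/(\sqrt2t)$.

(iii) For $x>0$, put $\theta=\arctan(x/(1+|y|))$. Then $\Phi=|1+|y|-\mathrm ix|^{-\nu}\sin(\nu\theta)$. A negative value requires $\theta>\pi/\nu$, and hence $(1+|y|)/x<\tan(\pi\delta/(2\nu))\le\delta$. In that case, $\sin(\nu\theta)\ge-\pi\delta/2$. □

**Lemma 6.** *There are $\delta\in(0,1/10]$ and $C$, depending only on $B$, with the following property. Let $p$ be admissible of order $N$, let $0<h\le X/4$, and put $\bar N=N+h^{-2}$. If $\log p(h)\le13\bar Nh$, then*
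$$\int\log|p(\mathrm ih\omega)|\,d\mu(\omega)\ge-C\bar Nh^2.$$

*Proof.* Until the last line, constants depend on $B$ but not on $\delta$. Lemma 4(i) gives $\chi(h)\le C\bar Nh$. Since $\chi$ is nondecreasing and $a$ is nonincreasing, $\chi(x)\le C\bar N\max\{x,h\}$ for all $x>0$. Lemma 4 therefore yields

$$|\log p(t)-\chi(t)|\le C\bar Nt(t+h)\quad(0<t\le X),\qquad\log|p(x)|\le C\bar N|x|\quad(|x|\ge h). \tag{12}$$

Put $w_h(t)=w(t/h)/h$. Summing Lemma 5(i) over the zeros of $p$, with multiplicity, gives

$$\int\log|p(\mathrm ih\omega)|\,d\mu=\int_0^\infty\log|p(t)|\,w_h(t)\,dt+\pi\sum_{p(z)=0}\Phi(z/h). \tag{13}$$

We estimate both terms by means of
$$J=h^\nu\int_h^XS(t)t^{-\nu-1}dt\ge0.$$

**Phase I: the real axis.** Integration by parts and Lemma 5(ii) give
$$\int_0^X\chi w_h\,dt=a(X)hW(X/h)+\int_0^X\frac{S(t)}{t^2}hW(t/h)\,dt\ge\frac J4.$$
By (12), replacing $\chi$ with $\log p$ changes this integral by at most $C\bar Nh^2/\delta$. On $[X,\infty)$ we have $w_h<0$, so (12) bounds the remaining integral below by $-C\bar Nh^2$. The first term in (13) is thus at least $J/4-C\bar Nh^2/\delta$.

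**Phase II: the zeros.** Call a zero $z=x+\mathrm iy$ *bad* if $h+|y|\le\delta x$. By Lemma 5(iii), the second term in (13) is at least
$$-2\pi\delta\sum_{\text{bad}}(h/x)^\nu.$$

For $h\le r\le X/4$, let $n(r)$ count the zeros in $|z-4r|\le2r$. Apply Jensen's formula to $p(z)e^{-a(r)z}$ on $|z-4r|\le3r$. Lemma 4(iii) bounds this function on the boundary, and (12) bounds it below at the center. We obtain
$$n(r)\le C\big(S(r)+r(a(r)-a(4r))+\bar Nr^2\big).$$
A bad zero with $x\le X$ is counted for every $r\in[x/5,x/4]$, and this interval lies in $[h,X/4]$. Hence
$$\sum_{\text{bad},\,x\le X}(h/x)^\nu\le h^\nu\int_h^{X/4}n(r)r^{-\nu-1}dr\le CJ+C\bar Nh^2/\delta.$$
For the middle term of the bound on $n(r)$, we wrote $a(r)-a(4r)=\int_r^{4r}S(t)t^{-2}dt$ and exchanged the integrals.

Jensen's formula at the origin and (12) show that $p$ has at most $C\bar Nr$ zeros in $|z|\le r$, for $r\ge h$. Bad zeros satisfy $x\ge|z|/2$, so those with $x>X$ contribute at most $C\bar Nh^2$ to the sum.

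Combining the two phases, the left side of (13) is at least
$$(1/4-C\delta)J-C\bar Nh^2/\delta.$$
Choose $\delta=\min\{1/10,1/(4C)\}$. □

### 4.4 | The Lower Bound for Arbitrary Memory

**Theorem 3.** (*Optimal exponent*) *There are $c,C,\kappa_0>0$, depending only on $B$, with the following property. For every $\kappa\ge\kappa_0$ and $N\ge0$, there are a skew-symmetric matrix $A$ of order $4N+4$, with singular values in $[L/\kappa,L]$, and a unit vector $u_0$ such that every run of Algorithm 1 on $F(u)=Au$ satisfying (T2) obeys*
$$\min\{\|u_k\|,\|\eta_k\|,\|z_k\|\}\ge c\exp(-Ck/\kappa^{4/3}),\qquad0\le k\le N.$$

*Proof.* Put $h=\kappa^{-2/3}$, and choose $\kappa_0\ge2$ so that $h\le X/4$. Let $E=\{\mathrm i\omega:1/\kappa\le|\omega|\le1\}$. The Green function of its complement, with pole at infinity, is
$$G(z)=\tfrac12\operatorname{Re}\operatorname{arcosh}\frac{1+\kappa^{-2}+2z^2}{1-\kappa^{-2}}.$$
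The inequality $|\cosh\zeta-1|\ge(\operatorname{Re}\zeta)^2/2$ gives $G(z)\le2(|z|+1/\kappa)$.

Let $\varpi_z$ be the harmonic measure on $E$ seen from $z$, taken to be the point mass when $z\in E$. If $\deg p\le d$, then $\log|p|-dG$ is subharmonic off $E$ and bounded above. Thus [21, Chapter 4]

$$\log|p(z)|\le\int\log|p|\,d\varpi_z+dG(z). \tag{14}$$

Take $\mu$ from Lemma 6. The function $G(\mathrm ih\omega)$ vanishes unless $|h\omega|<1/\kappa$ or $|h\omega|>1$. Estimating these two ranges separately gives

$$\int G(\mathrm ih\omega)\,d\mu(\omega)\le\frac{C}{\kappa^2h}+Ch^\nu\le Ch^2. \tag{15}$$

Define probability measures on $E$ by
$$\hat\mu=\int\varpi_{\mathrm ih\omega}\,d\mu(\omega),\qquad\tilde\mu=\tfrac12(\hat\mu+\varpi_h).$$
For a real polynomial $p$ of degree at most $2N+1$, the quantity $|p(\mathrm i\omega)|^2$ is a polynomial of degree at most $2N+1$ in $\omega^2$. By Carathéodory's theorem, there are $2N+2$ nodes $\omega_l\in[1/\kappa,1]$ and weights $m_l\ge0$, summing to one, such that
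$$\sum_lm_l|p(\mathrm i\omega_l)|^2=\int|p|^2d\tilde\mu$$
for all such $p$. Let $A$ have diagonal blocks $\omega_l\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, and let $u_0$ have blocks $(\sqrt{m_l},0)^\top$. Then
$$\|p(-A)u_0\|^2=\int|p|^2d\tilde\mu.$$

Each of $u_k,\eta_k,z_k$ equals $p(-A)u_0$ for an admissible polynomial $p$ of order $k$. Put $\bar N=k+h^{-2}$ and $d=2k+1\le3\bar N$. We may assume $\|p(-A)u_0\|\le1$, since otherwise there is nothing to prove.

Then $\int|p|^2d\varpi_h\le2$. By (14) and Jensen's inequality,
$$\log p(h)\le1+4dh\le13\bar Nh,$$
so Lemma 6 applies. Using Jensen's inequality again, followed by (14) and (15), we obtain
$$\log\|p(-A)u_0\|\ge\int\log|p|\,d\hat\mu-1\ge\int\log|p(\mathrm ih\omega)|\,d\mu-Cdh^2-1\ge-C\bar Nh^2.$$
Since $\bar Nh^2=k\kappa^{-4/3}+1$, the theorem follows. □

**Corollary 2.** *Fix $B\ge1$, and consider parameter rules for Algorithm 1 that satisfy (T1) and (T2). Let $N(\kappa,\varepsilon)$ be the least number of iterations in which some rule guarantees reduction of the distance to $\mathrm{Sol}$ by the factor $\varepsilon$, under Assumption 1 and in all dimensions. For all sufficiently large $\kappa$ and small $\varepsilon$,*

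$$N(\kappa,\varepsilon)=\begin{cases}\Theta(\kappa^2\log(1/\varepsilon)),&\text{in the two-step case with }\phi+\psi<1,\\ \Theta(\kappa^{4/3}\log(1/\varepsilon)),&\text{in the two-step case with }\phi+\psi>1,\\ \Theta(\kappa^{4/3}\log(1/\varepsilon)),&\text{for arbitrary nonnegative inertia.}\end{cases}$$

*The constants and the thresholds for $\kappa$ and $\varepsilon$ depend only on $B,\phi,\psi$.*

*Proof.* The upper bounds follow from (5) and Theorem 1, whose trial steps satisfy both conditions. The lower bounds follow from Theorems 2 and 3. □

## 5 | Conclusions

On affine monotone equations with trial steps satisfying (T1) and (T2), nonnegative inertia can lower the exponent of the condition number from $2$ to $4/3$, and no further. The three iterates used in [1] already suffice for the full gain, provided that $\phi+\psi>1$ and the inertial and relaxation parameters are scheduled. The remaining gap to the exponent $1$ of unrestricted methods cannot be closed by longer nonnegative memory.

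Several questions remain. For $\phi+\psi=1$, our results only place the exponent between $4/3$ and $2$. Theorem 3 does not cover CG-type directions that violate (T2), and the accelerated rate is only local for nonlinear mappings. The constants in the schedule are large, and we make no claim about its numerical performance.
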